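\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\err}{\operatorname{err}}
\renewcommand{\hat}{\widehat}

\title{Peer Contrast Embedding: Optimal Continuous-Time Representations of Dynamic Networks without Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

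\begin{document}
\maketitle

\begin{abstract}
A representation of a dynamic network should place node $i$ at time $s$ near node $j$ at time $t$ exactly when the two behave alike. We determine how accurately this can be done, uniformly over nodes and times, for an arbitrary network of Poisson processes on $n$ nodes with intensities at most $\rho$. No rank, eigengap or incoherence condition is imposed. The error for a node on a time window of length $h$ depends on the number $N$ of node--window pairs that behave like it. Apart from bias, its square is of order $(\log n+\sqrt{n\log n/N})/(n\rho h)$. One estimator, given neither a dimension nor a bandwidth, attains the best such bound, and we prove matching lower bounds, logarithms included. For behaviours that are $\beta$-H\"older in time and fill a set of intrinsic dimension $m$, accuracy $\eps$ takes about $\eps^{-2-1/\beta-m/2}$ events per node, whereas estimating the behaviours themselves takes at least $\eps^{-2-1/\beta-m}$. The optimal error is attained in polynomial time under a volume-doubling condition. Attaining it in polynomial time for all networks would refute the planted clique conjecture.
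\end{abstract}

\section{Introduction}

A record of time-stamped interactions is easier to explore once each node has been replaced by a trajectory in Euclidean space. Clustering, topological analysis, and matching one node's present to another's past all use these trajectories through the distances between their points. Modell et al.\ \cite{ipp} ask two things of such distances. Under \emph{structural coherence}, two nodes with the same behaviour at one time receive nearby positions. Under \emph{temporal coherence}, a node that resumes an earlier behaviour returns to its earlier position. Their method, Intensity Profile Projection (IPP), has both properties.

Coherence is useful only together with its converse, since a constant embedding is coherent. For IPP the converse comes from assuming that all behaviours lie near one low-dimensional linear subspace, marked by an eigengap. This is restrictive. Nodes that move through a latent space and interact through a nonlinear kernel have behaviours of low intrinsic dimension, but typically of high rank \cite{manifold,lase}. The absence of an eigengap, the choice of dimension and the choice of bandwidth are the limitations identified in \cite{ipp}.

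In this paper we drop the subspace assumption. We ask that every embedded distance, between any two nodes at any two times, be within $\eps$ of the distance between the corresponding behaviours, and we find how small $\eps$ can be.
\begin{enumerate}
\item \emph{A bound for every network.} The error at a node is controlled by how fast its behaviour changes and by how many \emph{peers} it has. A peer is any node, at any time, with similar behaviour. The estimator adapts to both quantities (Theorem~\ref{thm:main}).
\item \emph{Optimality.} The bound is minimax optimal up to a constant factor, however the number of peers grows with the tolerance for similarity (Theorem~\ref{thm:lower}).
\item \emph{Distances are easier than intensities.} In the minimax rate for distances, the intrinsic dimension $m$ enters as $m/2$. Every estimator of the intensity profiles pays for the full $m$ (Theorem~\ref{thm:rate}). So no analysis that proceeds by reconstructing the profiles can give the optimal rate.
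\item \emph{Computation.} Volume doubling, a weak form of the manifold hypothesis, makes the bound attainable in polynomial time (Theorem~\ref{thm:poly}). Some such condition is needed, unless planted cliques are easy to find (Proposition~\ref{prop:clique}).
\end{enumerate}

The gain has a simple source. The average of a group of peers may be almost all noise, and still serve as a good direction along which to compare two nodes, because independent high-dimensional noise vectors are nearly orthogonal. The difficulty is to find the groups when no two nodes can be compared accurately on their own data and there are no separated clusters.

\paragraph{Related work.}
Guarantees for unfolded spectral embedding \cite{uase}, for the successors of IPP \cite{romero,corneck} and for optimal subspace estimation \cite{agterberg} rest on a common low-rank structure. Sansford, Whiteley and Rubin-Delanchy \cite{lase} localise the spectral embedding of a static graph using externally supplied weights. Our efficient algorithm also localises, but has to learn its neighbourhoods. Nonparametric estimation of connection probabilities under average loss is studied in \cite{glz,xu,luogao} and, for dynamic networks, in \cite{pensky}.

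The closest static results concern the neighbourhood distance of a Bernoulli graph \cite{zlz,issartel}. They compare nodes through common neighbours, which needs density at least about $n^{-1/2}$. In dense graphs they estimate squared distances to within $\sqrt{\log n/n}$, plus a bias. In our Poisson setting this corresponds to the case $N=1$. Huang, Jiradilok and Mossel \cite{hjm1,hjm2} recover a latent metric on which edges depend monotonically, also by first extracting clusters. Li, Kluger and Landa \cite{lkl} correct distances in noisy high-dimensional point clouds.

The form of our noise term is familiar as the exact recovery threshold for high-dimensional Gaussian mixtures \cite{ndaoud,egv}. Our contribution is to show that it governs every configuration of profiles, node by node. We borrow several ideas. Algorithm~\ref{alg:exh} is inspired by predictive recursion \cite{newton} and list-decodable learning \cite{csv}. Algorithm~\ref{alg:zoom} uses Grothendieck's inequality as in \cite{gv}, and coarse-to-fine refinement in the spirit of \cite{pcv}. Our treatment of the bandwidth is a variant of Lepski's method \cite{gl}.

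\section{Peer Contrast Embedding}

{\bf Data.} We observe triples $(i,j,t)$, each recording an undirected interaction between nodes $i\le j$ of $[n]$ at a time $t\in[0,1)$.

\medskip\noindent
{\bf Model.} As in \cite{ipp}, the events of different pairs are independent Poisson processes with intensities $\lambda_{ij}(t)=\lambda_{ji}(t)$. We assume only that these are measurable and bounded by a known $\rho\in[1/n,n]$. Loops are allowed, and their intensities may be zero. The behaviour of node $i$ at time $t$ is its normalised \emph{intensity profile}
\[
\theta_i(t):=\rho^{-1}\big(\lambda_{i1}(t),\dots,\lambda_{in}(t)\big)\in[0,1]^n .
\]
For profiles we use the inner product $\ip{u}{v}:=n^{-1}\sum_j u_jv_j$ and its norm $\|\cdot\|$. The usual Euclidean norm is $\|\cdot\|_2$, and $L:=\log n$. For $x=(i,s)$ and $y=(j,t)$, the target is
\[
\Delta(x,y):=\|\theta_i(s)-\theta_j(t)\|\in[0,1].
\]

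Let $\cH$ be the set of bandwidths $h\in\{1,\frac12,\frac14,\dots\}$ with $h\ge1/(n\rho)$. A \emph{window} is a half-open dyadic interval. A \emph{cell} is a pair $a=(i,I)$ of a node and a window, and $\theta_a$ is the average of $\theta_i$ over $I$. The set $\cA_h$ of cells with windows of length $h\in\cH$ has at most $n^3$ elements.

\medskip\noindent
{\bf Procedure.} There are three steps.
\begin{enumerate}
\item {\bf Peer discovery.} For each $h\in\cH$, use half of the data to list groups of cells, so that every cell has a large group whose mean profile is near its own.
\item {\bf Contrasts.} Use the other half to compare cells along differences of group averages. This gives a lower confidence bound for every distance.
\item {\bf Aggregation.} Combine these bounds over $h$ into an estimate $\hat\Delta$.
\end{enumerate}
Section~\ref{sec:coherence} turns $\hat\Delta$ into trajectories. Below, $\kappa$ and $\kappa'$ are large constants that depend only on the desired confidence.

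\subsection{Group averages}

Fix $h\in\cH$. A \emph{sample of rate $\tau$} is an array of independent counts $Z_{aj}\sim\mathrm{Poisson}(\tau\theta_{aj})$, for $a\in\cA_h$ and $j\in[n]$. Assign each event between distinct nodes to one endpoint by a fair coin, keep each loop with probability $1/2$, and give every remaining event a uniform label in $[6]$. Counting by label gives six independent samples of rate $\rho h/12$. Three are for discovery and three for contrasts. Further thinning splits a sample into independent samples whose rates sum to at most its own.

A \emph{group} is a vector $S\in[0,1]^{\cA_h}$ whose size $N=|S|:=\sum_aS_a$ is a positive integer. Nonempty sets of cells are groups, through their indicators. At rate $\tau$, put
\[
\nu^2:=\frac{L}{n\tau},\qquad \zeta:=N\tau,\qquad
\psi_S^2=\psi(N)^2:=\nu^2+\frac{\nu}{\sqrt\zeta}=\frac{L+\sqrt{nL/N}}{n\tau}.
\]
The group is \emph{admissible} if $\psi_S\le1$. Keep each event of cell $a$ with probability $S_a$, and call the resulting counts $\tilde Z_{aj}$. For $u\in\R^{\cA_h}$ define
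\begin{equation}\label{eq:avg}
\mu_S(u):=\frac1N\sum_aS_au_a\theta_a,\qquad
\hat\mu_S(u)_j:=\frac1\zeta\min\Big\{1,\frac{T}{\sum_a\tilde Z_{aj}}\Big\}\sum_au_a\tilde Z_{aj},
\end{equation}
where $T:=\lceil8\zeta+\sqrt\zeta/\nu\rceil$. Both are linear in $u$, and we omit $u$ when $u\equiv1$. The truncation stops a group from looking distinctive only because its members happen to share a neighbour.

\subsection{Contrasts}

A \emph{dictionary} $\cD$ is a list of at most $n^7$ admissible groups. Take three independent samples of rate $\tau$. Compute $\hat\mu^1_S$ and $\hat\mu^2_S$ from the first two, and $\hat\theta_a:=(Z_{aj}/\tau)_j$ from the third. For $S,S'\in\cD$ let
\[
\psi_{SS'}:=\psi_S+\psi_{S'},\qquad
\hat g_{SS'}:=\ip{\hat\mu^1_S-\hat\mu^1_{S'}}{\hat\mu^2_S-\hat\mu^2_{S'}}_+^{1/2}+3\kappa\psi_{SS'} .
\]
The \emph{contrast} between two cells is
\begin{equation}\label{eq:contrast}
D(a,b):=\max_{S,S'\in\cD}\left(\frac{\ip{\hat\theta_a-\hat\theta_b}{\hat\mu^1_S-\hat\mu^1_{S'}}}{\hat g_{SS'}}-\kappa\psi_{SS'}\right)_+ ,
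\end{equation}
with $D:=0$ if $\cD$ is empty. The denominator estimates the length of the noiseless vector $\mu_S-\mu_{S'}$, which may be far smaller than the length of its estimate.

\subsection{Peer discovery}

We give two ways to build the dictionary. Algorithm~\ref{alg:exh} works for every network and takes exponential time. It lets the cells vote in turn, using the three discovery samples and the score
\[
\ell_a(S):=\ip{\hat\mu^1_S}{\hat\mu^2_S}-\ip{\hat\theta_a}{\hat\mu^1_S+\hat\mu^2_S}+\kappa'\psi_S^2 .
\]
Minimising this score over all sets would overfit the noise in $\hat\theta_a$. Each cell is therefore allowed to raise the weight of a set by a polynomial factor only.

\begin{algorithm}[h]
\caption{Exhaustive peer discovery}\label{alg:exh}
\begin{algorithmic}[1]
\STATE Give each admissible set $S\subseteq\cA_h$ the weight $q(S):=n^{-4|S|}$.
\FOR{each cell $a\in\cA_h$, in a fixed order}
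\STATE Rank the sets by increasing $\ell_a$. Let $q'\le q$ be the first $n^{-10}$ units of $q$-mass in this ranking, splitting one atom if necessary. If $q$ has less total mass, let $q':=q$.
\STATE Replace $q$ by $q+n^{10}q'$.
\ENDFOR
\STATE Return $n^4$ independent draws from $q$, normalised (or nothing, if no set is admissible).
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:zoom} takes polynomial time. It repeatedly shrinks a neighbourhood of one cell. We run it for every cell $a=(i,I)$, every window $J\supseteq I$ and every depth $0\le k\le\log_4n$, and the admissible outputs form the dictionary. Here $\cA_{h,J}$ is the set of cells of $\cA_h$ whose windows lie in $J$, and $1_b$ is the indicator vector of $b$.

\begin{algorithm}[h]
\caption{Polynomial-time peer discovery, for given $(a,J,k)$}\label{alg:zoom}
\begin{algorithmic}[1]
\STATE Split one discovery sample into five samples of rate $\tau_l:=2^{l-k}\rho h/60$ for each $0\le l<k$. Set $U_{-1}=U_0:=\cA_{h,J}$.
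\FOR{$l=0,\dots,k-1$, working at rate $\tau_l$}
\STATE Put $r:=4^{-l}$, $U:=U_{l-1}$ and $N:=|U|$. Abandon the run if $U$ is not admissible.
\STATE From two samples form $\hat\bGam:=N^2\,\bH\big(\ip{\hat\mu^1_U(1_b)}{\hat\mu^2_U(1_{b'})}\big)_{b,b'\in U}\bH$, where $\bH$ is the $N\times N$ centring matrix.
\STATE Let $\bG$ be the Frobenius projection of $\hat\bGam$ onto the symmetric positive semidefinite matrices with diagonal entries at most $(16r)^2$.
\STATE For each $b\in U$ and $N'\in[N]$, minimise $(w-1_b)^\top\bG(w-1_b)$ over probability vectors $w\in[0,1/N']^U$. Collect the admissible groups $N'w$ in a dictionary.
\STATE Compute \eqref{eq:contrast} from this dictionary and the other three samples. Set $U_{l+1}:=\{b\in U_l:D(a,b)\le r/4\}$.
\ENDFOR
\STATE Return $U_k$.
\end{algorithmic}
\end{algorithm}

Both optimisation problems are convex, and inverse-polynomial numerical accuracy suffices.

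\subsection{Aggregation}

Let $D_h$ be the contrast computed from the discovered dictionary and the three contrast samples. Let $\hat\omega_i(h)$ be the maximum of $D_{h'}(a,b)$ over $h'\le h$ in $\cH$ and over cells $a,b\in\cA_{h'}$ of node $i$ that lie in a common window of length $h$. This is a lower confidence bound on how much node $i$ changes within such a window. For $x=(i,s)$ and $y=(j,t)$, let $x_h,y_h\in\cA_h$ be the cells containing them, and set
\[
\hat\Delta(x,y):=\max_{h\in\cH}\big(D_h(x_h,y_h)-\hat\omega_i(h)-\hat\omega_j(h)\big)_+ .
\]

\section{Estimation theory}

Our bounds involve a noise level and the ball of peers of a cell,
\[
\phi_h(N):=\left(\frac{L+\sqrt{nL/N}}{n\rho h}\right)^{1/2},\qquad
B(a,r):=\{b\in\cA_h:\|\theta_b-\theta_a\|\le r\}.
\]
The \emph{resolution} of a cell balances the radius of this ball against its size:
\[
r_h(a):=\min_{r\ge0}\big\{r+\phi_h(|B(a,r)|)\big\}.
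\]
Let $\omega_i(h)$ be the supremum of $\|\theta_i(s)-\theta_i(t)\|$ over $s,t$ in a common window of length $h$, and put
\[
\eps_i(h):=\omega_i(h)+\max_{|I|=h}r_h(i,I).
\]

\paragraph{Notation.}
Fix any $c>0$. A statement holds \emph{with overwhelming probability} if it has probability at least $1-n^{-c}$ for $n\ge n_0(c)$. The constants $\kappa,\kappa',C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $c$ and on nothing else unless stated. We write $\err(\hat\Delta):=\sup_{x,y}|\hat\Delta(x,y)-\Delta(x,y)|$.

\medskip
Our main theorem assumes nothing beyond the model.

\begin{theorem}\label{thm:main}
Use Algorithm~\ref{alg:exh}. For every network, with overwhelming probability, simultaneously for all $i,j\in[n]$ and $s,t\in[0,1)$,
\begin{equation}\label{eq:main}
\Big|\hat\Delta\big((i,s),(j,t)\big)-\|\theta_i(s)-\theta_j(t)\|\Big|\lesssim\min_{h\in\cH}\{\eps_i(h)+\eps_j(h)\}.
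\end{equation}
\end{theorem}

The bound is local, so erratic or unusual nodes do not spoil the accuracy for the others. Peers may come from any epoch, so a behaviour that recurs is resolved more finely.

For the efficient version, write $B_J(a,r):=B(a,r)\cap\cA_{h,J}$. Say that a window $J$ is \emph{$K$-doubling above $r$} if
\[
|B_J(b,2s)|\le K|B_J(b,s)|\qquad\text{for all }b\in\cA_{h,J}\text{ and }s\ge r .
\]
For $a=(i,I)$, let $r_h^K(a)$ be the infimum of $r+\phi_h(|B_J(a,r)|)$ over all $r\ge0$ and $J\supseteq I$ such that $J$ is $K$-doubling above $r$. Define $\eps_i^K(h)$ as before, with $r_h^K$ in place of $r_h$. If $[0,1)$ is $K$-doubling at all radii, then $r_h^K\le r_h$.

\begin{theorem}\label{thm:poly}
With Algorithm~\ref{alg:zoom}, the procedure runs in polynomial time. For every network and every $K\ge1$, with overwhelming probability, \eqref{eq:main} holds for all $i,j,s,t$ with right-hand side $K^C\min_{h\in\cH}\{\eps_i^K(h)+\eps_j^K(h)\}$. The procedure does not depend on $K$.
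\end{theorem}

\begin{remark}[Using a pilot]\label{rem:pilot}
Let $\tilde\theta_a\in[0,1]^n$ be any profile estimates computed from the discovery data, for instance IPP reconstructions. Add each to the dictionary as a formal group with $\hat\mu^1=\hat\mu^2=\tilde\theta_a$ and $\psi=\nu$. Both theorems then hold with each resolution replaced by its minimum with $\|\tilde\theta_a-\theta_a\|+\sqrt{L/(n\rho h)}$. So the procedure inherits the accuracy of a low-rank fit whenever that fit is good.
\end{remark}

The proofs are in Appendix~\ref{app:upper}. As an example, take a block model with a bounded number of communities of comparable size and normalised block intensities that are Lipschitz in time. Theorem~\ref{thm:poly} gives error $O\big((\log n/(n\rho))^{1/3}\big)$, with no condition on the spectrum. In our normalisation, Corollary~1 of \cite{ipp} has $\log^5n$ in place of $\log n$ and requires good conditioning.

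\subsection{Optimality}

Fix $h\in\cH$ and a nondecreasing function $\mathsf N:[0,\infty)\to\{1,\dots,\lfloor n/8\rfloor\}$. (Sizes beyond $n/L$ change $\phi_h$ only by a constant factor.) Let $\mathcal C(h,\mathsf N)$ be the class of networks that are constant on windows of length $h$ and satisfy $|B(a,r)|\ge\mathsf N(r)$ for all $a\in\cA_h$ and $r\ge0$. On this class, Theorem~\ref{thm:main} gives $\err(\hat\Delta\wedge1)\lesssim\bar\eps$, where
\[
\bar\eps:=1\wedge\inf_{r\ge0}\big\{r+\phi_h(\mathsf N(r))\big\}.
\]

\begin{theorem}\label{thm:lower}
For $n$ larger than a universal constant, all $\rho,h,\mathsf N$ and every estimator $\tilde\Delta$, some network in $\mathcal C(h,\mathsf N)$ has $\P\{\err(\tilde\Delta)\ge\bar\eps/64\}\ge1/3$.
\end{theorem}

\subsection{Distances are easier than intensities}

We now specialise to continuously evolving networks of low intrinsic dimension. Fix $\beta\in(0,1]$, $m>0$ and $K\ge1$, and let $n_t(i,r):=|\{j:\|\theta_j(t)-\theta_i(t)\|\le r\}|$.

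\begin{assumption}[H\"older evolution]\label{as:time}
$\|\theta_i(s)-\theta_i(t)\|\le K|s-t|^\beta$ for all $i,s,t$.
\end{assumption}
\begin{assumption}[Intrinsic dimension]\label{as:dim}
$n_t(i,r)\ge nr^m/K$ for all $i,t$ and $r\in(0,1]$.
\end{assumption}
\begin{assumption}[Volume doubling]\label{as:doubling}
$n_t(i,2r)\le Kn_t(i,r)$ for all $i,t$ and $r>0$.
\end{assumption}

For example, let $\lambda_{ij}(t)=\rho f(z_i(t),z_j(t))$, where $f$ is Lipschitz and the positions move at bounded speed in $[0,1]^m$. Suppose that a ball of radius $r\le1$ around any position always holds $\asymp1+nr^m$ positions. Then Assumptions~\ref{as:time} and~\ref{as:dim} hold with $\beta=1$. Assumption~\ref{as:doubling} holds if, in addition, $\|\theta_i(t)-\theta_j(t)\|\gtrsim\|z_i(t)-z_j(t)\|_2$. None of this bounds the rank.

Put $p:=2+1/\beta$, suppose that $n\rho\ge2L$, and let $\eps_n\in(0,1]$ be the solution of
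\begin{equation}\label{eq:root}
n\rho\,\eps^{p}=L+\sqrt{L\min(n,\eps^{-m})}.
\end{equation}
Explicitly,
\[
\eps_n\asymp\Big(\frac{L}{n\rho}\Big)^{1/p}+\min\bigg\{\Big(\frac{\sqrt L}{n\rho}\Big)^{1/(p+m/2)},\ \Big(\frac{\sqrt{nL}}{n\rho}\Big)^{1/p}\bigg\}.
\]

\begin{theorem}\label{thm:rate}
Let $K$ exceed a constant depending on $m$, let $n$ be large, and allow constants to depend on $m,\beta,K$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:time} and~\ref{as:dim}, the procedure with Algorithm~\ref{alg:exh} has $\err(\hat\Delta)\lesssim\eps_n$ with overwhelming probability. Under Assumptions~\ref{as:time}--\ref{as:doubling}, so does the polynomial-time procedure. Neither uses $m$, $\beta$ or $K$.
\item[(b)] Every estimator $\tilde\Delta$ has $\err(\tilde\Delta)\gtrsim\eps_n$, with probability at least $1/3$, at some network satisfying Assumptions~\ref{as:time}--\ref{as:doubling}.
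\item[(c)] If $\rho\le1$, there is a pair $(i,t)$ such that every estimator $\tilde\theta$ of its profile has
\[
\big(\E\|\tilde\theta-\theta_i(t)\|^2\big)^{1/2}\gtrsim(n\rho)^{-1/(p+m)}
\]
at some network satisfying Assumptions~\ref{as:time}--\ref{as:doubling}.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:rate} are proved in Appendix~\ref{app:lower}. To compare the rates, take planar motion ($m=2$, $\beta=1$) with $\rho=1$, and ignore logarithms. Using no peers, that is $N=1$, gives error $n^{-1/6}$. No estimator recovers even one prescribed profile to better than $n^{-1/5}$ in the worst case. Yet all distances can be recovered at once to within $n^{-1/4}$, and this is optimal.

\subsection{A computational barrier}

The planted clique conjecture \cite{jerrum,aks} implies that no randomised polynomial-time algorithm recovers a clique of size $\lceil n^{2/5}\rceil$ planted in $G(n,1/2)$ with probability tending to one.

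\begin{proposition}\label{prop:clique}
Under this conjecture, no polynomial-time estimator satisfies \eqref{eq:main} for every network with probability tending to one. This remains true if the right-hand side is multiplied by $n^{1/25}$.
\end{proposition}

The proof is in Appendix~\ref{app:clique}. The hard instance is a small group lying close to a very large one, which is the configuration that doubling excludes.

\section{Structural and temporal coherence}\label{sec:coherence}

The estimate $\hat\Delta$ depends on $x$ and $y$ only through their cells at the finest bandwidth. Assign a Euclidean point to each such cell so as to minimise the largest discrepancy $\eta$ between the pairwise distances and $\hat\Delta$. For given $\eta$, the squared distances must lie in $[(\hat\Delta-\eta)_+^2,(\hat\Delta+\eta)^2]$. These are linear constraints on the Gram matrix, so semidefinite programming and bisection solve the problem in polynomial time. Let $\hat X_i(t)$ be the point assigned to the cell of $(i,t)$.

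\begin{corollary}\label{cor:traj}
The trajectories satisfy
\[
\sup_{i,j,s,t}\Big|\|\hat X_i(s)-\hat X_j(t)\|_2-\|\theta_i(s)-\theta_j(t)\|\Big|\le2\err(\hat\Delta).
\]
In particular, they attain the minimax rates of Theorems~\ref{thm:lower} and~\ref{thm:rate}.
\end{corollary}

\begin{proof}
Pick one time in each finest window. The true profiles at these times, divided by $\sqrt n$, form a configuration with discrepancy at most $\err(\hat\Delta)$. Hence $\eta\le\err(\hat\Delta)$, and the triangle inequality finishes the proof.
\end{proof}

Taking $s=t$ gives structural coherence, and taking $i=j$ gives temporal coherence. The bound is two-sided, so nearby points also represent similar behaviours. The lower bounds apply to every embedding method, because any embedding defines an estimator of $\Delta$.

Three consequences are worth noting. First, under the assumptions of Theorem~\ref{thm:rate}(a), the points of consecutive cells are $O(\eps_n)$ apart, so linear interpolation gives continuous trajectories with the same rate. Second, a Johnson--Lindenstrauss map \cite{jl} reduces the dimension to $O(\alpha^{-2}\log n)$ while changing distances by a factor $1\pm\alpha$. Third, by the stability theorem of \cite{cso}, the Vietoris--Rips persistence diagrams of the embedded points and of the true profiles are within bottleneck distance $2\err(\hat\Delta)$. This holds for any set of node--time pairs, and gives a consistency guarantee for topological analysis of the kind anticipated in \cite{ipp}.

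\section{Discussion}

A coherent and faithful representation of a dynamic network does not require low rank. Its accuracy is controlled by the number of peers, and about $n/\log n$ peers already bring the noise down to $\sqrt{\log n/(n\rho h)}$.

The results have limits. We use the Poisson model for exact sample splitting, and do not treat Bernoulli snapshots or dependent events. The bound $\rho$ must be known, and errors are measured relative to it. Optimality is in the minimax sense: additional structure, such as low rank or a smooth manifold of profiles, can allow faster rates, which our guarantees capture only through Remark~\ref{rem:pilot}. Finally, the contribution is theoretical. The constants are not optimised, the running time is a polynomial of high degree, and we report no experiments. A scalable version of Algorithm~\ref{alg:zoom}, perhaps built on local spectral embeddings \cite{lase}, is a natural next step.

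\appendix

\section{Prerequisites}

Throughout, $A$ is a constant chosen large enough, in terms of $c$, to absorb the union bounds. The constants $\kappa$ and $\kappa'$ are chosen after $A$.

\subsection{Concentration of group averages}

For a sample of rate $\tau$, write $\xi_S(u):=\hat\mu_S(u)-\mu_S(u)$ and $\xi_a:=\hat\theta_a-\theta_a$. Define a norm on $\R^n$ by
\[
[z]:=\nu\|z\|+\nu^2\|z\|_\infty .
\]
If $\|z\|_\infty\le1$, then $[z]\le\psi_S\|z\|+\psi_S^2$ for every group $S$.

\begin{lemma}\label{lem:conc}
Fix an admissible group $S$ of size $N$, a vector $u\in[-1,1]^{\cA_h}$ and $z\in\R^n$. Each of the bounds
\[
\text{(i)}\quad|\ip{\xi_S(u)}{z}|\lesssim[z],\qquad\qquad\text{(ii)}\quad[\xi_S(u)]\lesssim\psi_S^2
\]
fails with probability at most $2n^{-AN}$. For a fixed cell $a$, the bound (iii) $|\ip{\xi_a}{z}|\lesssim[z]$ fails with probability at most $2n^{-A}$.
\end{lemma}

\begin{proof}
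Write $\xi=\xi_S(u)$ and $\psi=\psi_S$. Since $\nu\le\psi\le1$,
\begin{equation}\label{eq:T}
\nu^2T/\zeta\le8\nu^2+\nu/\sqrt\zeta+\nu^2/\zeta\le9\psi^2 .
\end{equation}

\emph{Bias.} The total $\tilde Z_j:=\sum_a\tilde Z_{aj}$ is Poisson with mean at most $\zeta$. Truncation changes the sum in \eqref{eq:avg} by at most $(\tilde Z_j-T)_+$, whose mean is at most $\zeta\,\P(\tilde Z_j\ge T)$. Using $\zeta\le\nu^2T^2$ and $\zeta\le T/8$,
\begin{equation}\label{eq:bias}
\|\E\xi\|_\infty\le(e\zeta/T)^T\le e\nu^2T(e/8)^{T-1}\le e\nu^2 .
\end{equation}

\emph{Exponential moments.} The variables $F_j:=\zeta(\xi_j-\E\xi_j)$ are independent and satisfy $|F_j|\le2T$. Adding one to a count $\tilde Z_{aj}$ changes $F_j$ by at most $2$. Indeed, while $\tilde Z_j<T$ the change is $u_a$. Once $\tilde Z_j\ge T$, the quantity $\zeta\hat\mu_S(u)_j$ is $T$ times an average of $\tilde Z_j$ numbers in $[-1,1]$.

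If $f$ is $2$-Lipschitz and $P,P'$ are independent Poisson variables of mean $\lambda$, then for $|s|\le\frac12$,
\[
\E e^{s(f(P)-\E f(P))}\le\E\cosh\big(s(f(P)-f(P'))\big)\le\E\cosh\big(2s(P-P')\big)=e^{2\lambda(\cosh2s-1)}\le e^{8\lambda s^2}.
\]
Reveal the counts $\tilde Z_{aj}$ one at a time and apply this to each martingale increment. We get
\begin{equation}\label{eq:mgf}
\E e^{sF_j}\le e^{8\zeta s^2}\qquad(|s|\le\tfrac12).
\end{equation}
By Chernoff's bound, $|\sum_jz_jF_j|\lesssim\|z\|\sqrt{n\zeta x}+\|z\|_\infty x$ with probability at least $1-2e^{-x}$. Take $x=ANL$, so that $x/(n\zeta)=A\nu^2$. Dividing by $n\zeta$ and adding the bias \eqref{eq:bias} proves (i). The same argument with $N=1$ and no truncation proves (iii).

\emph{Norm.} We claim that $\E\cosh(sF_j)-1\le8\zeta s^2e^{4Ts^2}$ for all real $s$. For $|s|\le\frac12$ this follows from \eqref{eq:mgf} and $8\zeta\le T$. For $|s|>\frac12$, combine $\cosh y-1\le y^2e^{|y|}/2$ with $|sF_j|\le4Ts^2$ and with $\E F_j^2\le16\zeta$, which follows from \eqref{eq:mgf}. Now put $s=W/(4\sqrt T)$ and average over a standard normal $W$:
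\[
\E e^{F_j^2/(32T)}\le1+\frac{\zeta}{2T}\,\E\big[W^2e^{W^2/4}\big]\le e^{2\zeta/T}.
\]
Hence $\sum_jF_j^2\le64n\zeta+32Tx$ with probability at least $1-e^{-x}$. With $x=ANL$ and \eqref{eq:T}, this gives $\|\xi-\E\xi\|^2\lesssim1/\zeta+\psi^2$. Together with \eqref{eq:bias}, it follows that $\nu\|\xi\|\lesssim\psi^2$. Finally, $\nu^2\|\xi\|_\infty\le\nu^2(T/\zeta+1)\le10\psi^2$. This proves (ii).
\end{proof}

We often use the following consequence. Let $\xi^1,\xi^2$ come from independent samples. Condition on the second, apply (i) with $z=\xi^2_{S'}(v)$, and then apply (ii). This gives
\begin{equation}\label{eq:bilinear}
|\ip{\xi^1_S(u)}{\xi^2_{S'}(v)}|\lesssim\psi_{S'}^2
\end{equation}
except with probability $4n^{-A\min(|S|,|S'|)}$. By (iii), the same bound holds with $\xi_a$ in place of $\xi^1_S(u)$, except with probability $4n^{-A}$.

\subsection{Grothendieck's inequality}

We use the following form (see \cite{gv}). If $\mathbf M$ is a real $N\times N$ matrix and $\bG$ is symmetric positive semidefinite with diagonal entries at most $R^2$, then
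\begin{equation}\label{eq:groth}
\Big|\sum_{b,b'}\mathbf M_{bb'}\bG_{bb'}\Big|\le2R^2\max_{u,v\in\{\pm1\}^N}|u^\top\mathbf Mv| .
\end{equation}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:poly}}\label{app:upper}

\subsection{Technical propositions}

Define the \emph{cost} of a group for a cell by $e_a(S):=\|\mu_S-\theta_a\|+\psi_S$. Put $e_a(\cD):=\min_{S\in\cD}e_a(S)$, with $\min\emptyset=\infty$. The next three propositions are proved in Appendix~\ref{app:technical}. The first says that a contrast never exceeds the true distance, and falls short of it only by the costs.

\begin{proposition}\label{prop:contrast}
Let $\cD$ be a dictionary independent of the three samples in \eqref{eq:contrast}. With overwhelming probability, for all cells $a,b$,
\[
\|\theta_a-\theta_b\|-12\kappa\{e_a(\cD)+e_b(\cD)\}\le D(a,b)\le\|\theta_a-\theta_b\| .
\]
The dictionary may include the formal groups of Remark~\ref{rem:pilot}, with $\mu:=\tilde\theta_a$.
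\end{proposition}

The other two say that the algorithms find groups of low cost. Costs here are at rate $\rho h/12$, so that $\psi=\sqrt{12}\,\phi_h$.

\begin{proposition}\label{prop:exh}
With overwhelming probability, the dictionary of Algorithm~\ref{alg:exh} satisfies $1\wedge e_a(\cD)\lesssim r_h(a)$ for all $a\in\cA_h$.
\end{proposition}

\begin{proposition}\label{prop:zoom}
With overwhelming probability, the dictionary of Algorithm~\ref{alg:zoom} satisfies $1\wedge e_a(\cD)\lesssim K^Cr_h^K(a)$ for all $a\in\cA_h$.
\end{proposition}

\subsection{Combining the bandwidths}

Distances are at most one and contrasts are nonnegative. So Propositions~\ref{prop:contrast} and~\ref{prop:exh}, with a union bound over $h$, give
\begin{equation}\label{eq:cells}
0\le\|\theta_a-\theta_b\|-D_h(a,b)\lesssim r_h(a)+r_h(b)\qquad(h\in\cH,\ a,b\in\cA_h).
\end{equation}
The rest of the argument is deterministic. We first show that, for every $i$ and $h$,
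\begin{equation}\label{eq:omega}
0\le\omega_i(h)-\hat\omega_i(h)\lesssim\min_{h'\in\cH}\eps_i(h').
\end{equation}
Two averages of $\theta_i$ within a window of length $h$ are at most $\omega_i(h)$ apart, which gives the left inequality. For the right one, if $h'\ge h$ then $\omega_i(h)\le\omega_i(h')\le\eps_i(h')$. If $h'<h$, let $s,t$ share a window of length $h$, and let $a,b\in\cA_{h'}$ be the cells of $(i,s)$ and $(i,t)$. By \eqref{eq:cells},
\[
\|\theta_i(s)-\theta_i(t)\|\le2\omega_i(h')+\|\theta_a-\theta_b\|\le\hat\omega_i(h)+C\eps_i(h').
\]
This proves \eqref{eq:omega}.

Now let $x=(i,s)$ and $y=(j,t)$. For every $h$, the distance $\|\theta_{x_h}-\theta_{y_h}\|$ is within $\omega_i(h)+\omega_j(h)$ of $\Delta(x,y)$. By \eqref{eq:cells} and \eqref{eq:omega},
\[
-C\{\eps_i(h)+\eps_j(h)\}\le D_h(x_h,y_h)-\hat\omega_i(h)-\hat\omega_j(h)-\Delta(x,y)\le C\min_{h'}\{\eps_i(h')+\eps_j(h')\}.
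\]
Maximising over $h$ and taking the positive part proves Theorem~\ref{thm:main}. Theorem~\ref{thm:poly} follows in the same way from Proposition~\ref{prop:zoom}. For Remark~\ref{rem:pilot}, note that the formal group $\tilde\theta_a$ has cost $\|\tilde\theta_a-\theta_a\|+\nu$ for the cell $a$. \qed

\section{Proofs of the technical propositions}\label{app:technical}

\subsection{Proof of Proposition~\ref{prop:contrast}}

For cells $a,b$ and groups $S,S'\in\cD$, abbreviate
\[
d=\|\theta_a-\theta_b\|,\quad z=\mu_S-\mu_{S'},\quad g=\|z\|,\quad\psi=\psi_{SS'},\quad\hat g=\hat g_{SS'},
\]
and let $\hat z^1,\hat z^2$ be the two estimates of $z$. Expand the inner products. Bound the linear noise terms by Lemma~\ref{lem:conc}(i) and (iii), and the products of noise terms by \eqref{eq:bilinear}. Formal groups contribute no noise. For a large enough $\kappa\ge1$, a union bound gives, for all $a,b,S,S'$,
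\begin{align}
|\ip{\hat z^1}{\hat z^2}-g^2|&\le\kappa\psi(g+\psi),\label{eq:c1}\\
|\ip{\hat\theta_a-\hat\theta_b}{\hat z^1}-\ip{\theta_a-\theta_b}{z}|&\le\kappa\psi(d+g+\psi).\label{eq:c2}
\end{align}
Treating $g\ge\psi$ and $g<\psi$ separately, \eqref{eq:c1} yields $|\ip{\hat z^1}{\hat z^2}_+^{1/2}-g|\le2\kappa\psi$. Hence
\[
g+\kappa\psi\le\hat g\le g+5\kappa\psi .
\]
By \eqref{eq:c2}, the numerator in \eqref{eq:contrast} is at most $d(g+\kappa\psi)+\kappa\psi(g+\psi)\le(d+\kappa\psi)\hat g$. Therefore $D(a,b)\le d$.

For the lower bound, put $\bar e:=e_a(\cD)+e_b(\cD)$. We may assume $d\ge12\kappa\bar e$. Let $S,S'$ attain the two minimal costs. Then $\psi\le\bar e$ and $\|z-(\theta_a-\theta_b)\|\le\bar e$. The numerator is at least
\[
d^2-d\bar e-\kappa\bar e(2d+2\bar e)\ge d(d-5\kappa\bar e),
\]
and $\hat g\le d+6\kappa\bar e$. Their ratio is at least $d-11\kappa\bar e$, so $D(a,b)\ge d-12\kappa\bar e$. \qed

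\subsection{Proof of Proposition~\ref{prop:exh}}

\emph{Step 1: scores approximate squared costs.} For a cell $a$ and an admissible set $S$, put $g:=\|\mu_S-\theta_a\|$, $V^1:=\hat\mu_S^1-\theta_a$ and $V^2:=\hat\mu_S^2-\theta_a$. Then
\[
\ell_a(S)=c_a+\ip{V^1}{V^2}-\ip{\xi_a}{V^1+V^2}+\kappa'\psi_S^2,
\]
where $c_a:=-\|\theta_a\|^2-2\ip{\xi_a}{\theta_a}$ does not depend on $S$. There are at most $n^{3N}$ sets of size $N$. So Lemma~\ref{lem:conc} and \eqref{eq:bilinear} show that, except with probability $O(n^{6-A})$,
\[
|\ip{V^1}{V^2}-g^2|+[V^1]+[V^2]\lesssim\psi_Sg+\psi_S^2\qquad\text{for all }a\text{ and }S .
\]
Condition on the first two samples, and assume that this event holds.

Call $S$ \emph{accurate for $a$} if Lemma~\ref{lem:conc}(iii) holds with $z=V^1+V^2$. This property depends only on $\hat\theta_a$, and fails with probability at most $2n^{-A}$. For an accurate set, $\ell_a(S)-c_a$ is within $C(\psi_Sg+\psi_S^2)$ of $g^2+\kappa'\psi_S^2$. For large $\kappa'$ it is therefore comparable to $e_a(S)^2$. Thus
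\begin{equation}\label{eq:compare}
S,S^*\text{ accurate for }a\ \text{ and }\ \ell_a(S)\le\ell_a(S^*)\quad\Longrightarrow\quad e_a(S)\lesssim e_a(S^*).
\end{equation}

\emph{Step 2: inaccurate sets carry little weight.} The initial mass of $q$ is at most one and each vote adds at most one, so the total never exceeds $2n^3$. The weights just before the vote of $a$ are independent of $\hat\theta_a$. By Markov's inequality, the sets inaccurate for $a$ then have total weight at most $n^{-10}/2$, except with probability $8n^{13-A}$. Assume this for every $a$.

Cells with $r_h(a)>1/4$ satisfy the proposition trivially. For any other cell, the ball $S_a^*=B(a,r)$ attaining $r_h(a)$ is a deterministic admissible set. By a union bound, we may also assume that each $S_a^*$ is accurate for every cell.

\emph{Step 3: some peer puts weight on good sets.} Fix such a cell $a$, and write $S^*=S_a^*$ and $N=|S^*|$. Suppose that $q'(S^*)=q(S^*)$ at the vote of every $b\in S^*$. Each of these $N$ votes then multiplies $q(S^*)$ by more than $n^{10}$. Weights never decrease, so the final weight of $S^*$ exceeds $n^{-4N}n^{10N}\ge n^6$. This contradicts the bound $2n^3$.

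Hence $q'(S^*)<q(S^*)$ at the vote of some $b\in S^*$. At that vote, $q'$ has mass exactly $n^{-10}$ and charges only sets with $\ell_b(S)\le\ell_b(S^*)$. At least half of its mass lies on sets accurate for $b$. By \eqref{eq:compare}, these sets satisfy
\[
e_a(S)\le r+e_b(S)\lesssim r+e_b(S^*)\le3r+\psi(N)\lesssim r_h(a).
\]
After this vote they carry weight at least $1/2$, out of a final total of at most $2n^3$. The $n^4$ draws miss them with probability at most $e^{-n/4}$. A union bound over $a$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:zoom}}

Fix $a$. Choose $r_*$ and $J$ in the definition of $r_h^K(a)$ such that
\[
v_*:=r_*+\phi_h(|B_J(a,r_*)|)\le2r_h^K(a).
\]
Set $\eta:=1/(384\kappa)$ and $\gamma:=\lceil\log_2(10/\eta)\rceil$, and let $C_1$ be a large constant, chosen after $\eta$. If $C_1K^{2\gamma}v_*>1$ there is nothing to prove. Otherwise let $k$ be the largest integer with $4^{-k}\ge C_1K^{2\gamma}v_*$. Since $v_*\ge1/n$, we have $k\le\log_4n$. We show by induction that, with overwhelming probability, the run $(a,J,k)$ satisfies
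\begin{equation}\label{eq:inv}
B_J(a,4^{-l})\subseteq U_l\subseteq B_J(a,2\cdot4^{-l})\qquad(-1\le l\le k).
\end{equation}
This suffices: $U_k$ then contains $B_J(a,r_*)$, is admissible, and has cost at most $2\cdot4^{-k}+\sqrt{12}\,v_*\lesssim K^{2\gamma}v_*$.

Since distances are at most one, \eqref{eq:inv} holds for $l=-1,0$. Suppose it holds up to some $l<k$, and condition on the earlier stages. Use the notation $r,U,N$ of the algorithm, and let $\psi(\cdot)$ and costs refer to the rate $\tau_l$. We have $B_J(a,4r)\subseteq U\subseteq B_J(a,8r)$ and $\eta r\ge r_*$. Therefore
\begin{equation}\label{eq:psismall}
\psi(N)=\sqrt{60\cdot2^{k-l}}\,\phi_h(N)\le8\cdot4^{k-l}v_*\le\frac{8r}{C_1K^{2\gamma}} .
\end{equation}
In particular, $\psi(N)\le r$ and $U$ is admissible.

\emph{Step 1: the local Gram matrix.} Let $\bGam:=(\ip{\theta_b-\mu_U}{\theta_{b'}-\mu_U})_{b,b'\in U}$. It belongs to the convex set onto which $\hat\bGam$ is projected. For $u,v\in\{\pm1\}^U$, linearity gives
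\[
u^\top\hat\bGam v=4N^2\ip{\hat\mu_U^1(\bH u/2)}{\hat\mu_U^2(\bH v/2)},
\]
and the same identity holds for $\bGam$ and $\mu_U(\cdot)$. Here $\bH u/2\in[-1,1]^U$ and $\|\mu_U(\bH u/2)\|\le8r$. By Lemma~\ref{lem:conc}, \eqref{eq:bilinear} and a union bound over the $4^N$ pairs,
\[
\max_{u,v}|u^\top(\hat\bGam-\bGam)v|\lesssim N^2\{r\psi(N)+\psi(N)^2\}\lesssim N^2r\psi(N).
\]
Put $\mathbf E:=\bG-\bGam$. The projection inequality, followed by \eqref{eq:groth} applied to $\bG$ and to $\bGam$, gives
\begin{equation}\label{eq:frob}
\|\mathbf E\|_F^2\le\sum_{b,b'}(\hat\bGam-\bGam)_{bb'}\mathbf E_{bb'}\lesssim N^2r^3\psi(N).
\end{equation}

\emph{Step 2: the local dictionary serves every cell of $U_l$.} Let $a'\in U_l$, $S^*:=B_J(a',\eta r)$ and $N':=|S^*|$. Then $S^*\subseteq U\subseteq B_J(a',10r)$, so doubling gives $N\le K^\gamma N'$. Some $b\in S^*$ has $\|\mathbf E1_b\|_2\le\|\mathbf E\|_F/\sqrt{N'}$. Let $w$ be the minimiser computed for $(b,N')$, and put $S:=N'w$.

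The uniform vector $w^*$ on $S^*$ is feasible, and both $w$ and $w^*$ have squared Euclidean norm at most $1/N'$. Also $(w-1_b)^\top\bGam(w-1_b)=\|\mu_S-\theta_b\|^2$, and similarly for $w^*$. Compare the objective at $w$ and at $w^*$. The entry $\mathbf E_{bb}$ cancels, leaving
\begin{align*}
\|\mu_S-\theta_b\|^2&\le\|\mu_{S^*}-\theta_b\|^2+|w^\top\mathbf Ew|+|w^{*\top}\mathbf Ew^*|+2|1_b^\top\mathbf E(w-w^*)|\\
&\le(2\eta r)^2+6\|\mathbf E\|_F/N' .
\end{align*}
By \eqref{eq:psismall}, \eqref{eq:frob} and $\psi(N')\le K^{\gamma/4}\psi(N)$,
\[
e_{a'}(S)\le3\eta r+CK^{\gamma/2}\{r^3\psi(N)\}^{1/4}+K^{\gamma/4}\psi(N)\le4\eta r
\]
for large $C_1$. In particular, $S$ is admissible.

\emph{Step 3: shrinking.} The local dictionary has at most $n^6$ groups and is independent of the other three samples. Since $a\in U_l$ and $12\kappa\cdot8\eta r=r/4$, Proposition~\ref{prop:contrast} gives
\[
\|\theta_a-\theta_b\|-r/4\le D(a,b)\le\|\theta_a-\theta_b\|\qquad(b\in U_l).
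\]
Hence $B_J(a,r/4)\subseteq U_{l+1}\subseteq B_J(a,r/2)$, which is \eqref{eq:inv} for $l+1$. A union bound over stages and cells completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:rate}}\label{app:lower}

\subsection{A testing problem}

Take a symmetric matrix $\theta^0\in[\frac14,\frac34]^{n\times n}$ and disjoint node sets $V,R_1,R_0$ with $|V|\ge n/2$, $|R_1|=N\ge1$ and $|R_0|\ge2$. Suppose that the rows of $\theta^0$ indexed by $R_0$ are equal. Take a dyadic $h$ with $1/h$ at most polynomial in $n$, a number $0<\delta\le\frac18$, and a function $\chi:[0,1)\to[0,1]$ equal to one at the midpoint of every window of length $h$.

Draw independent uniform signs $\sigma_{Ij}$, for windows $I$ of length $h$ and $j\in V$. In the \emph{null} network,
\begin{equation}\label{eq:perturb}
\lambda_{ij}(t)=\lambda_{ji}(t)=\rho\{\theta^0_{ij}+\delta\chi(t)\sigma_{Ij}\}\qquad(i\in R_1,\ j\in V,\ t\in I),
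\end{equation}
and all other intensities are $\rho\theta^0_{ij}$. In the \emph{alternative} $(i,I)$, where $i\in R_0$, formula \eqref{eq:perturb} also applies to node $i$ on the window $I$. There are $M:=|R_0|/h$ alternatives. Let $\P_0$ and $\P_{iI}$ be the laws of the data, averaged over the signs. Let $\bar\sigma_{Ij}$ be the posterior mean of $\sigma_{Ij}$ under $\P_0$.

\begin{lemma}\label{lem:test}
We have $\E_0\bar\sigma_{Ij}^2\le8N\rho h\delta^2$. If $\delta\le\alpha\phi_h(N)$ with $\alpha\le\frac18$, then the chi-squared divergence of $M^{-1}\sum_{i,I}\P_{iI}$ from $\P_0$ is at most $n^{8\alpha^2}/M$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ denote the events between $R_1$ and $V$. Under $\P_0$, all other events are independent of $(\sigma,\mathcal G)$. The sign $\sigma_{Ij}$ affects only the events between $R_1$ and $j$ in $I$. So the signs are independent given $\mathcal G$, and the variables $\bar\sigma_{Ij}$ are independent. Let $f_\pm$ be the densities of those events under the two signs. The formula for the Hellinger distance between Poisson processes gives
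\[
\E_0\bar\sigma_{Ij}^2=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2\le\rho\sum_{i\in R_1}\int_I\Big(\sqrt{\theta^0_{ij}+\delta\chi}-\sqrt{\theta^0_{ij}-\delta\chi}\Big)^2\le8N\rho h\delta^2 .
\]

The likelihood ratio $Q_{iI}:=d\P_{iI}/d\P_0$ is the Poisson likelihood ratio of the events between $i$ and $V$ in $I$, averaged over the posterior of the signs. Given $\mathcal G$, the $Q_{iI}$ are independent with mean one. The divergence is therefore at most $M^{-1}\max_{i,I}\E_0Q_{iI}^2$.

Put $x:=4\rho h\delta^2$ and $x_j:=\rho\delta^2\int_I\chi^2/\theta^0_{ij}\le x$. For the pair $(i,j)$, the likelihood ratios under two signs $\sigma,\sigma'$ have expected product $e^{x_j\sigma\sigma'}$. Averaging over two independent posterior draws,
\[
\E_0Q_{iI}^2=\prod_{j\in V}\big(\cosh x_j+\E_0\bar\sigma_{Ij}^2\,\sinh x_j\big).
\]
Each factor is at most $e^x$. It is also at most $e^{x^2/2}(1+2Nx^2)\le e^{3Nx^2}$. By assumption, $nx\le4\alpha^2(L+\sqrt{nL/N})$. If $N\ge n/L$, this gives $nx\le8\alpha^2L$. Otherwise it gives $3Nnx^2\le192\alpha^4L\le8\alpha^2L$. In both cases $\E_0Q_{iI}^2\le n^{8\alpha^2}$.
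\end{proof}

Call the signs \emph{balanced} if, in every window, each sign is taken by at least a quarter of $V$. This fails with probability at most $2h^{-1}e^{-n/16}$. Under the null, the nodes of $R_0$ always have equal profiles. Under the alternative $(i,I)$, node $i$ is at distance at least $\delta/2$ from the rest of $R_0$ at the midpoint of $I$. An estimator with error below $\delta/4$ therefore tells the null from the alternatives. Lemma~\ref{lem:test} now gives the following.

\medskip\noindent
$(\ast)$ \emph{If $\delta\le\alpha\phi_h(N)$ with $\alpha\le\frac18$, and $n^{8\alpha^2}/M\to0$, then for large $n$ every estimator has error at least $\delta/4$, with probability at least $1/3$, at some null or alternative network with balanced signs.}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\theta^0\equiv\frac12$, $\chi\equiv1$, $\delta:=\bar\eps/16$, $N:=\mathsf N(\bar\eps/2)$ and $|V|=\lceil n/2\rceil$. Let $R_0$ contain the remaining nodes, so that $M\ge|R_0|\ge n/4$. The definition of $\bar\eps$ gives $\phi_h(N)\ge\bar\eps/2$, so $(\ast)$ applies with $\alpha=\frac18$.

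It remains to check that networks with balanced signs belong to $\mathcal C(h,\mathsf N)$. Every profile is shared by at least $N$ cells of its window, which handles $r\le\bar\eps/2$. All profiles are within $2\delta\le\bar\eps/2$ of one another, which handles larger $r$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Write $\eps=\eps_n$.

\emph{Part (a).} Let $h$ be the largest dyadic number not exceeding $\eps^{1/\beta}$. By \eqref{eq:root}, $\eps^{1/\beta}\ge L/(n\rho)$, so $h\in\cH$. Assumption~\ref{as:time} gives $\omega_i(h)\le K\eps$. Hence, for $a=(i,I)$ and $t\in I$,
\[
n_t(i,r-2K\eps)\le|B_I(a,r)|\le n_t(i,r+2K\eps).
\]
At $r=4K\eps$, Assumption~\ref{as:dim} gives $|B_I(a,r)|\ge\max(1,n\eps^m/K)$. By \eqref{eq:root}, $\phi_h(|B_I(a,r)|)\lesssim\eps$. So $\eps_i(h)\lesssim\eps$, and Theorem~\ref{thm:main} applies. Under Assumption~\ref{as:doubling}, for $s\ge4K\eps$,
\[
|B_I(a,2s)|\le n_t(i,4s)\le K^3n_t(i,s/2)\le K^3|B_I(a,s)| .
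\]
Thus each window of length $h$ is $K^3$-doubling above $4K\eps$, and Theorem~\ref{thm:poly} applies with $J=I$.

\emph{A construction for parts (b) and (c).} Constants in this construction depend only on $m$. Let $\delta=2^{-k-4}$ for an integer $1\le k\le2\log_2n$. Let $h$ be the smallest dyadic number that is at least $\delta^{1/\beta}$. On each window, let $\chi$ be the tent function vanishing at the endpoints. Each normalised intensity then changes by at most $2\delta\min(1,|s-t|/h)\le2|s-t|^\beta$ between times $s$ and $t$. So Assumption~\ref{as:time} holds.

Put $m':=\min\{m,(\log_2n)/k\}$, so that $m'\ge\min(m,\frac12)$ and $n2^{-km'}=\max(1,n2^{-km})$. Divide the nodes into blocks $0,\dots,k$. Block $l\ge1$ has $4\lceil c_mn2^{-lm'}\rceil$ nodes, and block $0$ has the rest. For small $c_m$ and large $n$, block $0$ has at least $n/2$ nodes. Block $l$ then has size $\asymp n2^{-lm'}$ for every $l$. For $i$ in block $l$ and $j$ in block $l'$, set
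\[
\theta^0_{ij}:=(1+2^{-l}+2^{-l'})/4 .
\]
Let $V$ be block $0$, and let $R_1,R_0$ be the two halves of block $k$. Then $N=|R_0|\asymp\max(1,n\delta^m)$.

Consider a null or alternative network with balanced signs. Before perturbation, blocks $l$ and $l'$ are at distance $|2^{-l}-2^{-l'}|/4$. The perturbation moves each profile by at most $\delta$, and each node shares its profile with at least a quarter of its block. For $i$ in block $l$ and $r\in(0,1]$, put $s:=\max(r,2^{-l})$. We claim that
\[
n_t(i,r)\asymp ns^{m'} .
\]
The ball meets only blocks with $2^{-l'}\le2^{-l}+4r+8\delta\le6s$, and summing their sizes gives the upper bound. If $r<2^{-l}$, the ball contains a quarter of block $l$. Otherwise it contains the whole block with $2^{-l'}\in(r/2,r]$. This gives the lower bound. Since $m'\le m$, Assumptions~\ref{as:dim} and~\ref{as:doubling} hold once $K$ exceeds a constant depending on $m$.

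\emph{Part (b).} Take $\delta\in(c_1\eps/2,c_1\eps]$ for a small constant $c_1$. Since $\eps\ge1/n$, the construction applies for large $n$. We have $n/N\asymp\min(n,\delta^{-m})\ge\min(n,\eps^{-m})$, so \eqref{eq:root} gives
\[
n\rho h\delta^2\le2c_1^p\,n\rho\eps^p\lesssim c_1^p\big(L+\sqrt{nL/N}\big).
\]
Thus $\delta\le\alpha\phi_h(N)$, where $\alpha$ can be made as small as we like by reducing $c_1$. Moreover,
\[
M=N/h\gtrsim\max(n\delta^m,\delta^{-1/\beta})\ge n^{1/(1+m\beta)} .
\]
Choose $c_1$ so that $\alpha\le\frac18$ and $8\alpha^2<1/(1+m\beta)$, and apply $(\ast)$.

\emph{Part (c).} Take $\delta$ between $\frac12c_1(n\rho)^{-1/(p+m)}$ and $c_1(n\rho)^{-1/(p+m)}$. Since $\rho\le1$,
\[
N\rho h\delta^2\lesssim\delta^p+n\rho\delta^{p+m}\lesssim c_1^p .
\]
For small $c_1$, Lemma~\ref{lem:test} gives $\E_0\bar\sigma_{Ij}^2\le\frac12$. Let $i\in R_1$, and let $t$ be the midpoint of a window $I$. Under the null, the Bayes risk for $\theta_i(t)$ is
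\[
\frac{\delta^2}{n}\sum_{j\in V}\big(1-\E_0\bar\sigma_{Ij}^2\big)\ge\frac{\delta^2}4 .
\]
We may assume that $\tilde\theta\in[0,1]^n$, so unbalanced signs contribute an exponentially small amount. Some network with balanced signs therefore has risk at least $\delta^2/5$. \qed

\section{Proof of Proposition~\ref{prop:clique}}\label{app:clique}

Take $G(n,1/2)$ with a planted clique $Q$ of size $N=\lceil n^{2/5}\rceil$. Give no events to loops or to adjacent pairs. Give each non-adjacent pair a $\mathrm{Poisson}(\log2)$ number of events, conditioned to be positive, at independent uniform times. A $\mathrm{Poisson}(\log2)$ variable vanishes with probability $1/2$. So, given $Q$, this is a network from our model with $\rho=\log2$. Its intensities are zero on loops and within $Q$, and equal to $\rho$ elsewhere.

The nodes of $Q$ share one profile. The other nodes are $\sqrt{2/n}$ apart, and each is at distance $\sqrt{(N+1)/n}\ge n^{-3/10}$ from the nodes of $Q$. Therefore
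\[
\max_i\eps_i(1)\le\sqrt{2/n}+\phi_1(N)\lesssim L^{1/4}n^{-7/20}.
\]
Even after multiplication by $n^{1/25}$, this is $o(n^{-3/10})$. Join two nodes when their estimated distance at time zero is at most $n^{-3/10}/2$. With probability tending to one there are two components, and the smaller is $Q$. \qed

\end{document}
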